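\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\newcommand{\X}{{\mathbb X}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\chv}{{\mathbf c}}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}
\numberwithin{equation}{section}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Characteristic imsets via parity distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian network structure is a statistical model described by an acyclic directed graph, and many graphs may describe the same model. Hemmecke, Lindner and Studen\'y showed that every such model has a unique representative, its characteristic imset, which is a $0$-$1$-vector that can be read off the parent sets. They find the entries by a short computation, but import uniqueness from the theory of standard imsets.

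In this paper we prove the whole statement from the recursive factorization alone. The key observation is that the entry for a set $T$ equals $1$ exactly if the model contains the parity distribution on $T$. No characterization of Markov equivalence is needed. Instead, the classic graphical characterization follows in a few lines, and so does the fact that score equivalent decomposable criteria are affine in the characteristic imset.
\end{abstract}

\section{Introduction}

{\em Bayesian networks\/} use acyclic directed graphs to describe conditional independence among random variables \cite{Lau96}. Two graphs that give the same statistical model are called {\em Markov equivalent}. To learn a model by integer programming, it helps to have one vector per model, and to have the score depend affinely on this vector.

Hemmecke, Lindner and Studen\'y \cite{HLS10,HLS12} obtained such a vector, the {\em characteristic imset\/} $\chv_G$ of a graph $G$, by transforming Studen\'y's {\em standard imset\/} $u_G$ \cite{Stu05}. Their main result, which they go on to apply to restricted learning problems, has two halves.
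\begin{itemize}
\item[(a)] The vector $\chv_G$ is a $0$-$1$-vector, and $\chv_G(T)=1$ iff some node of $T$ has all other nodes of $T$ as parents (Theorem 3.2 in \cite{HLS10}).
\item[(b)] Two graphs are Markov equivalent iff their characteristic imsets agree (stated in \cite{HLS10} after Definition 3.1).
\end{itemize}

The known proof of (a) is a short cancellation, which reappears in \cite[Lemma~7]{SH13} and \cite[Proposition 2.22]{JS25}. The real work lies behind (b), which \cite{HLS10} takes from Corollary 7.1 of \cite{Stu05}. The usual way to show that a quantity is constant on equivalence classes has three stages. One first characterizes equivalence by adjacencies and immoralities \cite{Fry90,VP91}. One then deduces Chickering's theorem that equivalent graphs are linked by a sequence of covered arc reversals \cite{Chi95}. Finally, one checks a single reversal. Hu and Evans \cite[Theorem 3.2]{HE20} take another route, valid for maximal ancestral graphs. They describe the zero entries by separation statements, through an analysis of connecting paths, and use a known graphical characterization of equivalence for the converse.

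Our proof uses none of these tools. We exhibit a distribution $P^T$, which does not depend on $G$, such that
\[
\chv_G(T)=1\quad\Longleftrightarrow\quad P^T\mbox{ belongs to the model of }G.
\]
Thus the model visibly determines $\chv_G$. Conversely, $\chv_G$ determines the factorization formula and hence the model. The only result we quote is the textbook factorization criterion, which concerns a single graph and says nothing about equivalence. The gain is in (b). Our proof of (a) takes a few lines, but it only condenses the original one, and we claim no new idea there.

The ingredients have been used before. Parity distributions appear in \cite{Stu05}, where their multiinformation functions provide multiples of the superset indicators $z_T$ below. Studen\'y and Haws \cite[Corollary 6]{SH13} write $1-\chv_G(T)$ as the scalar product of $u_G$ with $z_T$. Johnson and Semnani \cite[Section 2.2]{JS25} remark that uniqueness of the standard imset can be seen from its likeness to the factorization formula; a factorization of this kind for mixed graphs is developed in \cite{ACRS22}. This likeness is our argument that equal imsets give equal models. For the opposite implication one needs distributions that tell models apart. What we add is that the parity distributions do so, one coordinate at a time. We have not found this argument in the literature.

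\section{Basic concepts}

Throughout, $N$ is a set of $n\geq 2$ {\em variables}, which also serve as nodes.

\subsection{Graphical concepts}

We abbreviate ``acyclic directed graph over $N$'' to {\em DAG}. The {\em parents\/} of a node $i$ in a DAG $G$ form the set $\pa_G(i)=\{j: j\to i\}$, and its {\em family\/} is $\fa_G(i)=\{i\}\cup\pa_G(i)$. As in \cite{HLS10}, a node $m\in T$ is {\em terminal\/} within $T\subseteq N$ if no arc leads from $m$ to a node of $T$. By acyclicity, every non-empty $T$ has a terminal node. An {\em immorality\/} is a configuration $a\to i\leftarrow b$ with $a$ and $b$ distinct and non-adjacent.

\subsection{Bayesian network structures}

Every variable $i$ has a finite sample space $\X_i$ with at least two elements; we name two of them $0$ and $1$. Given a distribution $P$ on $\prod_{i\in N}\X_i$, a point $x$ and $A\subseteq N$, let $P_A(x)$ be the marginal probability of $x_A$. In particular, $P_\emptyset(x)=1$.

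The {\em Bayesian network structure\/} (= model) of a DAG $G$ consists of all $P$ that are {\em Markovian\/} with respect to $G$, that is, obey the conditional independences given by its separation criterion. Following \cite{HLS10}, we call two DAGs {\em Markov equivalent\/} if their models coincide.

The factorization criterion (Section 3.2.2 and Theorem 3.27 in \cite{Lau96}) says that $P$ is Markovian with respect to $G$ iff it is the product, over $i\in N$, of versions of its conditional distributions of $x_i$ given $x_{\pa_G(i)}$. Positivity of $P$ is not required. We use the criterion in the form
\begin{equation}\label{eq.fact}
P(x)=\prod_{i\in N}\frac{P_{\fa_G(i)}(x)}{P_{\pa_G(i)}(x)}
\qquad\mbox{whenever } P(x)>0.
\end{equation}
It is enough to consider these $x$. Indeed, the product of the conditional distributions has total mass $1$, as one sees by summing out terminal nodes one after another. If it agrees with $P$ on the support of $P$, it therefore vanishes elsewhere.

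\subsection{Standard imsets}

We regard real functions on the subsets of $N$ as vectors, with the scalar product $\langle f,g\rangle=\sum_{A\subseteq N}f(A)g(A)$ and unit vectors $\delta_A$. The {\em standard imset\/} of $G$ is
\[
u_G=\delta_N-\delta_\emptyset-\sum_{i\in N}\bigl(\delta_{\fa_G(i)}-\delta_{\pa_G(i)}\bigr).
\]
In other words, for every $f$,
\begin{equation}\label{eq.pair}
\langle f,u_G\rangle=f(N)-f(\emptyset)-\sum_{i\in N}\bigl(f(\fa_G(i))-f(\pa_G(i))\bigr).
\end{equation}
For $T\subseteq N$, let $z_T(A)=1$ if $T\subseteq A$, and $z_T(A)=0$ otherwise. The vectors $z_T$ form a basis: when the subsets are listed by size, the matrix $(z_T(A))$ is triangular with unit diagonal. Moreover,
\begin{equation}\label{eq.small}
\langle z_T,u_G\rangle=0\qquad\mbox{for } |T|\leq 1.
\end{equation}
This follows from (\ref{eq.pair}), since $z_\emptyset$ is constant, while for $T=\{j\}$ the only non-zero summand is the one with $i=j$, and it cancels $z_T(N)=1$.

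\section{Characteristic imsets}

In this section we prove the main theorem by substituting superset indicators and logarithms of marginals into (\ref{eq.pair}).

\begin{definition}\rm
The {\em characteristic imset\/} \cite{HLS10} of a DAG $G$ has the entries
\[
\chv_G(T):=1-\sum_{A:\,T\subseteq A\subseteq N}u_G(A)=1-\langle z_T,u_G\rangle
\qquad\mbox{for } T\subseteq N,\ |T|>1.
\]
For such a set $T$, the {\em parity distribution\/} $P^T$ is the uniform distribution on the $2^{n-1}$ points $x\in\{0,1\}^N$ for which $\sum_{i\in T}x_i$ is even.
\end{definition}

\begin{theorem}\label{thm.main}
Let $G$ and $H$ be DAGs and let $T\subseteq N$, $|T|>1$.
\begin{itemize}
\item[(a)] The entry $\chv_G(T)$ is $1$ if $T\setminus\{i\}\subseteq\pa_G(i)$ for some $i\in T$, and it is $0$ otherwise.
\item[(b)] $G$ and $H$ are Markov equivalent iff $\chv_G=\chv_H$. Moreover, $\chv_G(T)=1$ iff $P^T$ is Markovian with respect to $G$.
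\end{itemize}
\end{theorem}

\boproof (a) Formula (\ref{eq.pair}) with $f=z_T$ gives
\[
\chv_G(T)=\sum_{i\in N}\bigl(z_T(\fa_G(i))-z_T(\pa_G(i))\bigr)
=\bigl|\{i\in T:\ T\subseteq\fa_G(i)\}\bigr|.
\]
Fix a terminal node $m$ within $T$. It lies in the family of no other node of $T$, so only $i=m$ can be counted on the right.

(b) For a distribution $P$ and a point $x$ with $P(x)>0$, put $\ell_x(A):=\log_2P_A(x)$. Taking logarithms in (\ref{eq.fact}) and comparing with (\ref{eq.pair}), we see that $P$ is Markovian with respect to $G$ iff
\begin{equation}\label{eq.markov}
\langle\ell_x,u_G\rangle=0\qquad\mbox{whenever } P(x)>0.
\end{equation}
If $\chv_G=\chv_H$, then, in view of (\ref{eq.small}), the vectors $u_G$ and $u_H$ have the same scalar product with every basis vector $z_S$, $S\subseteq N$. Hence $u_G=u_H$, and the two models coincide by (\ref{eq.markov}).

For the converse, let $P=P^T$ and let $x$ be in its support. There are $2^{n-|A|}$ points of $\{0,1\}^N$ that agree with $x$ on $A$. If $T\subseteq A$, all of them lie in the support. Otherwise exactly half of them do, as flipping a coordinate in $T\setminus A$ shows. Dividing by $2^{n-1}$, we get $\ell_x(A)=z_T(A)-|A|$, that is, $\ell_x=z_T-\sum_{j\in N}z_{\{j\}}$. Now (\ref{eq.small}) yields
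\[
\langle\ell_x,u_G\rangle=\langle z_T,u_G\rangle=1-\chv_G(T).
\]
By (\ref{eq.markov}) and (a), the entry $\chv_G(T)$ is thus $1$ if $P^T$ belongs to the model of $G$, and $0$ if it does not. So the model determines $\chv_G$. \eoproof

This completes the proof of the main result. The theorem of Frydenberg \cite{Fry90} and of Verma and Pearl \cite{VP91}, with which the usual route begins, is now a consequence.

\begin{corollary}\label{cor.vp}
Two DAGs $G$ and $H$ are Markov equivalent iff their adjacencies agree and their immoralities agree.
\end{corollary}

\boproof By Theorem \ref{thm.main}(b), we may replace Markov equivalence by $\chv_G=\chv_H$. By part (a), distinct nodes $a,b$ are adjacent in $G$ iff $\chv_G(\{a,b\})=1$. If they are not adjacent and $i$ is a third node, then $a\to i\leftarrow b$ iff $\chv_G(\{a,b,i\})=1$. So $\chv_G$ determines the adjacencies and immoralities, as was observed in \cite[Theorem 3.7]{HLS10}.

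Conversely, let $G$ and $H$ share their adjacencies and immoralities, and let $\chv_G(T)=1$, say $i\in T\subseteq\fa_G(i)$. Choose $m$ terminal within $T$ in the graph $H$. Suppose that some $j\in T\setminus\{m\}$ is not adjacent to $m$. As $i$ is adjacent to all other nodes of $T$, neither $j$ nor $m$ equals $i$. Then $m\to i\leftarrow j$ is an immorality in $G$, and hence in $H$, contrary to the choice of $m$. Therefore all other nodes of $T$ are adjacent to $m$, and they are its parents in $H$ because $m$ is terminal. Thus $\chv_H(T)=1$. By symmetry, $\chv_G=\chv_H$. \eoproof

{\bf Remark.} The proof also shows that two different models are always told apart by some $P^T$ with $|T|\leq 3$. Note that some authors define Markov equivalence as equality of the separation statements. That this agrees with the definition in \cite{HLS10} rests on the completeness of the separation criterion, which we neither use nor reprove.

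\section{Learning Bayesian network structures}

Characteristic imsets are useful for learning because they make the objective affine. In \cite{HLS10} this fact is quoted from Lemmas 8.3 and 8.7 of \cite{Stu05}. We derive it by one more substitution into (\ref{eq.pair}).

We fix the database and suppress it in the notation, so that a {\em quality criterion\/} is a real function $\Q$ on DAGs. It is {\em score equivalent\/} if it is constant on Markov equivalence classes, and {\em decomposable\/} if $\Q(G)=\sum_{i\in N}q(i\,|\pa_G(i))$ for some real numbers $q(i\,|\,B)$, $B\subseteq N\setminus\{i\}$.

\begin{theorem}
Every score equivalent and decomposable criterion $\Q(G)$ is an affine function of $u_G$, and also of $\chv_G$.
\end{theorem}

\boproof Call a DAG {\em full on\/} $A$ if its adjacent pairs are exactly the pairs within $A$. By Theorem \ref{thm.main}(a), its characteristic imset has the entry $1$ precisely at the sets $T\subseteq A$, $|T|>1$. By part (b), all DAGs that are full on $A$ are therefore equivalent. Let $t(A)$ be their common score.

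Let $i\notin B$. Adding all arcs from $B$ to $i$ turns a DAG that is full on $B$ into one that is full on $B\cup\{i\}$, and changes only the parent set of $i$. Hence
\[
q(i\,|\,B)-q(i\,|\,\emptyset)=t(B\cup\{i\})-t(B).
\]
We put $B=\pa_G(i)$ and sum over $i$. Since $\sum_i q(i\,|\,\emptyset)=t(\emptyset)$, formula (\ref{eq.pair}) gives $\Q(G)=t(N)-\langle t,u_G\rangle$. Expanding $t=\sum_{T\subseteq N}w(T)z_T$ and using (\ref{eq.small}), we obtain
\[
\Q(G)=t(N)-\sum_{|T|>1}w(T)\bigl(1-\chv_G(T)\bigr),
\]
where $t$ and $w$ do not depend on $G$. \eoproof

{\bf Remark.} A set function with the same role as $t$ is constructed by induction in \cite[Lemma 5]{CHS17}. The idea of expressing local scores through equivalent complete graphs comes from the work of Geiger and Heckerman on Bayesian scores \cite{GH02}.

\section{Conclusions}

The characteristic imset is the list of those parity distributions that a model contains. This explains why it depends on the model only, and it removes the theory of Markov equivalence from the proof that it is a unique $0$-$1$-representative. The entries, uniqueness and the affine form of the score all come from formula (\ref{eq.pair}), applied in turn to superset indicators, to logarithms of marginals and to scores of full graphs. We have not revisited the complexity results of \cite{HLS10}, which are applications of this representation.

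\end{document}
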